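# The Optimal Dimension-Free Rate for the Iterates of Newton-Type Methods in Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider methods that minimize a convex function with Lipschitz Hessian from its values, gradients and Hessians, and we count every point at which the function is evaluated as an iterate. Given bounds on the Lipschitz constant and on the initial distance to a minimizer, the best dimension-free error bound that can hold at all iterates has order $k^{-3}(\log k)^{-3/2}$. A homotopy method with a moving starting point attains it. No method, deterministic or randomized, improves it by more than a constant factor. In particular, the rate $k^{-7/2}$, which is optimal for the best point found, cannot hold for the iterates themselves. For derivatives of order $p\ge2$ the corresponding rate is $(k\sqrt{\log k})^{-(p+1)}$. For $p=2$ we also show that the optimal order is $k^{-3}$ for predetermined parameters and $k^{-2}$ for deterministic descent iterations.

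## 1. Introduction

We consider the question of how fast the iterates of a Newton-type method can approach the minimum value $f^*$ of a convex function $f$ on $\mathbb R^n$. Let $F$ be the gradient of $f$ and $F_x$ its Hessian. Avriel and Dauer [3] started from the homotopy

$$e^{-t}(x-x^0)+(1-e^{-t})F(x)=0,\qquad t\ge0, \tag{1.1}$$

and arrived at the formula

$$x^{k+1}=x^k-\alpha_k[(1-\lambda_k)I+\lambda_kF_x(x^k)]^{-1}F(x^k). \tag{1.2}$$

They proved local and global convergence theorems and discussed predetermined rules and searches for the direction parameter $\lambda_k$, leaving the comparison of such rules to computation. We ask what global rate can be guaranteed by any iteration that uses the same information.

For an integer $p\ge2$, let $\mathcal F_p$ be the class of convex functions whose $p$-th derivative is Lipschitz with constant $L$ and which have a minimizer $x^*$ with $\|x^*-x^0\|\le R$. The numbers $L$ and $R$ are known. We take $x^0=0$ and $L=R=1$; in general all error bounds are multiplied by $LR^{p+1}$.

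An *iteration of order $p$* chooses $x^k$, possibly at random, from $f$ and its first $p$ derivatives at $x^0,\dots,x^{k-1}$. Thus every evaluation point is an iterate, including the trial points of a search.

Much is known for $p=2$. Suitable parameters in (1.2) give error $O(k^{-2})$ on bounded level sets [15, 11], and Nesterov [13] obtained $O(k^{-3})$ by acceleration. Doikov [6] recently reached $O(k^{-3})$ by a primal scheme with predetermined parameters and one linear solve per step. The method of Monteiro and Svaiter [12], as refined in [5, 10], finds a point with error $O(k^{-7/2})$ after $k$ evaluations, and this is optimal [1].

These optimal methods, however, also evaluate $f$ at points to which their error bound does not apply. For the sequence of all iterates, to our knowledge, no upper bound better than $k^{-3}$ and no lower bound stronger than $k^{-7/2}$ was known. We show that neither is the answer. For every $p\ge2$, the optimal dimension-free bound on $f(x^k)-f^*$ over $\mathcal F_p$, required to hold for all large $k$, has order

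$$\big(k\sqrt{\log k}\big)^{-(p+1)}. \tag{1.3}$$

In Section 2 we add inertia to (1.1) and discretize the resulting differential equation. Section 3 introduces a steplength control and proves that the iteration attains (1.3). Section 4 proves the matching lower bound for all iterations, including randomized ones, in sufficiently high dimension. Section 5 returns to the choice of parameters and finds the optimal rates of predetermined rules and of descent rules for $p=2$.

Several of our tools are known. The outer iteration is an accelerated proximal point method in the sense of Güler [7]. Related differential equations and energies appear in [16, 18], and summability of the squared velocities appears in [2]. Inner steps are counted on average, as in [10]. The lower bound uses a smoothed maximum of affine functions [8] with randomly hidden directions [4]. For gradient descent with predetermined stepsizes, the cost of requiring a bound at every iterate is studied in [9, 17].

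## 2. Derivation

Equation (1.1) can be written $(x-x^0)+(e^t-1)F(x)=0$. We replace the displacement $x-x^0$ by an inertial term and consider

$$x''+2x'+e^tF(x)=0. \tag{2.1}$$

Along a solution, the energy $e^t(f(x)-f^*)+\frac12\|x+x'-x^*\|^2+\frac12\|x-x^*\|^2$ has derivative at most $-\|x'\|^2$. Hence the error is $O(e^{-t})$, while the length of the path up to time $t$ is only $O(\sqrt t)$. With $t$ proportional to $\log k$, steps of length $1/(k\sqrt{\log k})$ cover such a path. This motivates (1.3).

Given a position $a$, a velocity $v$, a weight $A>0$ standing for $e^t$, and a step $0<\theta\le\frac12$, put

$$y=a+\frac{\theta}{1+2\theta}\,v,\qquad \mu=\frac{1+2\theta}{\theta^2A}. \tag{2.2}$$

The implicit Euler rule for (2.1) takes as the new position the solution of

$$\mu(x-y)+F(x)=0. \tag{2.3}$$

This is the homotopy (1.1) with starting point $y$. We allow any approximate solution $a^+$, with residual $r=\mu(a^+-y)+F(a^+)$, and set

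$$v^+=\frac{a^+-a}{\theta},\qquad A^+=(1+\theta)A,\qquad q=v-(1+2\theta)v^+. \tag{2.4}$$

Then

$$y-a^+=\frac{\theta}{1+2\theta}\,q,\qquad \theta AF(a^+)=q+\theta Ar. \tag{2.5}$$

Write $z=a+v$ and

$$E=A(f(a)-f^*)+\tfrac12\|z-x^*\|^2+\tfrac12\|a-x^*\|^2,$$

and define $z^+$ and $E^+$ in the same way.

**Proposition 2.1.** *Let $D=\theta\|v^+\|^2+\frac14\|q\|^2$. Then*

$$E^+\le E-D+\theta A\|r\|\,\|z^+-x^*\|\qquad\text{and}\qquad \theta\|v\|^2\le8D.$$

*Proof.* By convexity and (2.5), the first term of the energy changes by

$$A(f(a^+)-f(a))+\theta A(f(a^+)-f^*)\le\theta AF(a^+)^T(z^+-x^*)=(q+\theta Ar)^T(z^+-x^*).$$

Since $z^+-z=-q-\theta v^+$, the other two terms change by

$$-(q+\theta v^+)^T(z^+-x^*)-\tfrac12\|q+\theta v^+\|^2+\theta (v^+)^T(a^+-x^*)-\tfrac12\|\theta v^+\|^2.$$

Adding, and using $\|q+\theta v^+\|^2+\|\theta v^+\|^2\ge\frac12\|q\|^2$, gives the first inequality. The second follows from $\|v\|^2\le2\|q\|^2+8\|v^+\|^2$. □

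The point $y$ will be an iterate, so its function value must be controlled. The next result does this without any bound on the Hessian.

**Proposition 2.2.** *Let $f\in\mathcal F_p$ and $y=a+b(a-a')$ with $b\ge0$. If $f(a),f(a')\le f^*+\eta$, then*

$$f(y)-f^*\le C_p\big[(1+b)^p\eta+\|y-a\|^{p+1}\big].$$

*Proof.* If $b<1$, replace $a'$ by $a-b(a-a')$ and $b$ by 1; convexity preserves the hypothesis. So let $b\ge1$ and $h=a-a'$.

Let $P(t)$ be the Taylor polynomial of degree $p$ of $f(a+th)-f^*$ at $t=0$. Its remainder is at most $\|th\|^{p+1}$, so $|P|\le\eta+\|h\|^{p+1}$ on $[-1,0]$. The coefficients of $P$ obey the same bound up to a factor depending on $p$. Hence $|P(b)|\le C_pb^p(\eta+\|h\|^{p+1})$. Since $b^p\|h\|^{p+1}\le\|y-a\|^{p+1}$, the result follows. □

## 3. The iteration formula and its rate of convergence

Equation (2.3) says that $x$ minimizes $\phi(x)=f(x)+\frac\mu2\|x-y\|^2$. Let $T_w$ be the Taylor polynomial of $f$ of degree $p$ at $w$. As corrector we use the step of [15, 14],

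$$w^+\in\arg\min_x\Big\{T_w(x)+\frac\mu2\|x-y\|^2+\frac{p}{(p+1)!}\|x-w\|^{p+1}\Big\}. \tag{3.1}$$

For $p=2$ it reads

$$w^+=w-\lambda[(1-\lambda)I+\lambda F_x(w)]^{-1}[F(w)+\mu(w-y)],$$

where $\lambda=(1+\mu+\|w^+-w\|)^{-1}$. This is formula (1.2) applied to (2.3). The parameter $\lambda$ is found from a scalar equation, with no further evaluations of $f$.

Taylor's theorem gives, for every $x$,

$$\phi(w^+)+\frac{p-1}{(p+1)!}\|w^+-w\|^{p+1}\le\phi(x)+\frac1{p!}\|x-w\|^{p+1}. \tag{3.2}$$

Together with the optimality condition for (3.1), it also gives

$$\|\nabla\phi(w^+)\|\le\tfrac32\|w^+-w\|^p. \tag{3.3}$$

**Proposition 3.1.** *Let $\mu>0$, let $\bar x$ minimize $\phi$, and let $w_0=y,w_1,w_2,\dots$ be generated by (3.1). Put $d=\mu^{1/(p-1)}$ and $\kappa=\|y-\bar x\|/d$, and define $\eta_j\ge0$ by $\phi(w_j)-\phi(\bar x)=\frac12d^{p+1}\eta_j^2$. Then $\eta_j$ is nonincreasing, and*

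*(i) $\eta_1\le\kappa^{(p+1)/2}$;*

*(ii) $\eta_{j+1}\le\eta_j-\frac18$ if $\eta_j\ge\frac12$, and $\eta_{j+1}\le\eta_j^{3/2}$ if $\eta_j\le1$;*

*(iii) $\|\nabla\phi(w_{j+1})\|\le\frac32(2d\eta_j)^p$.*

*Proof.* Monotonicity and (i) follow from (3.2) with $x=w_j$ and $x=\bar x$, respectively. Strong convexity gives $\|w_j-\bar x\|\le d\eta_j$, so (3.3) implies (iii).

Taking $x=w_j+t(\bar x-w_j)$ in (3.2) yields

$$\eta_{j+1}^2\le(1-t)\eta_j^2+(t\eta_j)^{p+1},\qquad0\le t\le1.$$

For $t=1/(2\eta_j)\le1$ the right side is at most $\eta_j^2-\eta_j/4\le(\eta_j-\frac18)^2$. The choice $t=1$ gives the other half of (ii). □

We now define the iteration. Fix $0<\varepsilon<\frac14$ and set

$$\beta=p+\tfrac32-\varepsilon,\qquad B=8/\sqrt\varepsilon,\qquad i_0=2p+3.$$

Obtain $a_{i_0}$ from $x^0$ by one step (3.1) with $\mu=0$, and let $v_{i_0}=0$, $A_{i_0}=1$. For $i=i_0,i_0+1,\dots$ perform the following cycle.

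i) Set

$$\theta_i=\frac\beta i\min\Big\{1,\ \frac{B}{\|v_i\|\sqrt{\log i}}\Big\}, \tag{3.4}$$

where the minimum is 1 if $v_i=0$. Compute $y_i$ and $\mu_i$ from (2.2).

ii) Starting from $w_0=y_i$, apply (3.1) until $\theta_iA_i\|\nabla\phi(w_j)\|\le i^{-2}$.

iii) Let $a_{i+1}$ be this $w_j$, and compute $v_{i+1}$, $A_{i+1}$ and $q_i$ from (2.4).

Note that $\theta_i\le\frac12$, and that step ii) terminates by Proposition 3.1. The iterates $x^1,x^2,\dots$ are all the points $w_j$, including each $w_0$, in their order of appearance. In the rest of this section, $C$ and $c$ denote positive constants depending only on $p$ and $\varepsilon$.

**Proposition 3.2.** *For $f\in\mathcal F_p$ and all $i\ge i_0$,*

$$E_i\le8,\qquad\sum_j\|q_j\|^2\le32,\qquad\frac1{i\sqrt{\log i}}\le\theta_i\le\frac\beta i,\qquad c\,i^{\beta-\varepsilon}\le A_i\le i^\beta.$$

*Proof.* Inequality (3.2) with $\mu=0$ and $x=x^*$ gives $f(a_{i_0})-f^*\le\frac12$ and $\|a_{i_0}\|^{p+1}\le3$. Hence $E_{i_0}<7$. By Proposition 2.1,

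$$E_{i+1}\le E_i-D_i+i^{-2}\sqrt{2E_{i+1}}.$$

Since $\sum_{i\ge7}i^{-2}\le\frac16$, the maximum $\bar E$ of $E_{i_0},\dots,E_i$ satisfies $\bar E\le7+\frac16\sqrt{2\bar E}$. Thus $E_i\le8$ and $\sum D_i\le8$. It follows that

$$\sum\|q_j\|^2\le32,\qquad \sum\theta_j\|v_j\|^2\le64,\qquad \|v_i\|\le2\sqrt{E_i}<6.$$

The last inequality and (3.4) give the bounds on $\theta_i$.

Call $j$ *shortened* if $\theta_j<\beta/j$. For such $j$ we have $\theta_j\|v_j\|^2\ge\beta B^2/(j\log j)$, and therefore

$$\sum_{j<i,\ j\text{ shortened}}\frac\beta j\le\frac{64\log i}{B^2}=\varepsilon\log i.$$

Now $\log A_i=\sum_{i_0\le j<i}\log(1+\theta_j)$ and $\sum\theta_j^2\le C$. Hence $(\beta-\varepsilon)\log i-C\le\log A_i\le\beta\log i$. □

**Proposition 3.3.** *The cycles $i_0,\dots,m$ contain at most $Cm$ iterates.*

*Proof.* Use the notation of Proposition 3.1 in cycle $i$. Since $\theta_iA_i\le i^\beta$ and $\mu_i\le2/\theta_i^2\le i^4$, part (iii) shows that the cycle ends at most one step after $\eta_j\le i^{-C}$, for a suitable $C$. By (i) and (ii), the cycle has at most $C$ iterates if $\kappa_i\le i^{-\varepsilon/2}$. In any case it has at most $C(\log i+\kappa_i^{2(p-1)})$, because $(p+1)/2\le2(p-1)$.

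Put $\sigma_i=\|q_i\|+i^{-2}$, so that $\sum\sigma_i^2\le C$. By (2.5) and strong convexity,

$$\|y_i-\bar x\|\le\|y_i-a_{i+1}\|+\|r_i\|/\mu_i\le\theta_i\sigma_i.$$

Consequently

$$\kappa_i\le\sigma_i(\theta_i^{p+1}A_i)^{1/(p-1)}\le C\sigma_i\,i^{(1/2-\varepsilon)/(p-1)}.$$

This gives $\sum_{i\le m}\kappa_i^{2(p-1)}\le Cm^{1-2\varepsilon}$. It also shows that $\kappa_i>i^{-\varepsilon/2}$ requires $\sigma_i^2\ge c\,m^{\varepsilon-1}$, which holds for at most $Cm^{1-\varepsilon}$ indices $i\le m$. The total count is therefore at most $C(m+m^{1-\varepsilon}\log m+m^{1-2\varepsilon})\le Cm$. □

The convergence theorem now follows.

**Theorem 3.4.** *Let $p\ge2$ and $0<\varepsilon<\frac14$. For every $n$, every $f\in\mathcal F_p$ and every $k\ge1$, the deterministic iteration above satisfies*

$$f(x^k)-f^*\le C\big(k\sqrt{\log(k+1)}\big)^{-(p+1)}.$$

*Moreover, $\min_{j\le k}f(x^j)-f^*\le Ck^{-(p+3/2-2\varepsilon)}$.*

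*Proof.* Let $x^k$ belong to cycle $i$. Then $k\le Ci$ by Proposition 3.3. The point $a_i$ is among $x^1,\dots,x^k$, and

$$f(a_i)-f^*\le8/A_i\le Ci^{-(p+3/2-2\varepsilon)}.$$

This proves the second assertion.

For the first, note that $f(x^k)\le\phi(x^k)\le\phi(y_i)=f(y_i)$. If $i=i_0$, then $y_i=a_i$. Otherwise $y_i=a_i+b(a_i-a_{i-1})$, where

$$0\le b\le\frac{\theta_i}{\theta_{i-1}}\le C\sqrt{\log i},\qquad\|y_i-a_i\|\le\theta_i\|v_i\|\le\frac{\beta B}{i\sqrt{\log i}}.$$

Proposition 2.2 gives

$$f(y_i)-f^*\le C(\log i)^{p/2}\,i^{-(p+3/2-2\varepsilon)}+C(i\sqrt{\log i})^{-(p+1)}.$$

Since $\varepsilon<\frac14$, the first term is at most a constant times the second. □

*Remark.* For $p=2$ the best point found converges at the rate $k^{-7/2+2\varepsilon}$. The bound at every iterate thus costs an arbitrarily small part of the optimal exponent of [1].

## 4. A lower bound for all iterations

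We construct a function on which any method must travel a total distance of order $\sqrt{\log N}$ between steps $N$ and $N^4$, or else keep a large error. Somewhere along the way the function begins to rise. A method that passes this place by a distance $\delta$ has an error of order $\delta^{p+1}$.

Throughout this section, $N$ is an integer larger than a constant depending on $p$.

Let $\zeta_1,\zeta_2,\dots$ be independent, with a fixed smooth even density supported in $[-1,1]$, and define

$$S_\tau(t_1,\dots,t_m)=\mathbb E\max_j(t_j+\tau\zeta_j).$$

This function is convex, nondecreasing in each argument, and at least $\max_jt_j$. Its partial derivatives of order $l\ge1$ are bounded by $C_l\tau^{1-l}$. An argument more than $2\tau$ below the maximum can be deleted without changing the value, and $S_\tau(t_1)=t_1$.

Put $K=N^4$, $M=\lfloor\log_4N\rfloor$, $J=N+M$ and $\rho=1/(8\sqrt M)$. Let $n\ge N^{11}$, and take $J+1$ disjoint blocks of $512N^9$ coordinates each. For $j=0,\dots,J$, choose $u_j$ independently and uniformly among the coordinate vectors of block $j$. For $1\le j\le J$ let

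$$\ell_j(x)=h_j\Big(1-\frac{u_j^Tx}{\rho_j}\Big),\qquad (h_j,\rho_j)=\begin{cases}\big(2-j/N,\ 1/(8\sqrt N)\big),&j\le N,\\ \big(4^{N-j},\ \rho\big),&j>N.\end{cases}$$

Then

$$h_j\ge1/N,\qquad h_j-h_{j+1}\ge1/N\ \ (j<J),\qquad\|\nabla\ell_j\|\le16\sqrt N. \tag{4.1}$$

Let $\chi(x)=\sqrt{1+\|x\|^2}-2$. This convex function is less than $-\frac12$ for $\|x\|\le1$ and at least $\|x\|/2$ for $\|x\|\ge4$. Define

$$g_m=S_{N^{-2}}(0,N\chi,\ell_1,\dots,\ell_m).$$

Next fix a convex function $\psi$ that vanishes for $t\le0$, equals $t^{p+1}$ on $[0,1]$, is smooth for $t>0$, and is affine for $t\ge2$. Let $\Lambda=4+4\sup\psi'$. Choose $\nu$ uniformly in $\{N+1,\dots,J-1\}$ and $\xi$ uniformly in $[\rho/8,\rho/4]$, independently of each other and of the $u_j$. Our function is

$$f(x)=\tfrac12N^{-4p-3}g_J(x)+c_0S_1\Big(\Lambda\chi(x),\ \psi\big((u_\nu-u_0)^Tx-\xi\big)\Big). \tag{4.2}$$

For $\|x\|>4$, the argument containing $\chi$ is the only one that matters in either smoothed maximum.

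**Proposition 4.1.** *For a sufficiently small $c_0>0$ depending only on $p$, the function (4.2) belongs to $\mathcal F_p$ and has $f^*=0$.*

*Proof.* Both terms are convex and nonnegative. The function $g_J$ has at most $3N$ arguments, and their derivatives of orders $1,\dots,p+1$ are bounded by $C_pN$. By the chain rule,

$$\|D^{p+1}g_J\|\le C_pN^{p+1}N^{2p}N^{p+1}\le N^{4p+3}.$$

The $p$-th derivative of the second term of (4.2) has Lipschitz constant at most $C_pc_0$, which we make at most $\frac12$.

The point $x^*=2\rho u_0+2\sum_{j\ge1}\rho_ju_j$ has $\|x^*\|^2\le\frac3{16}$. There $\ell_j=-h_j$, $\chi<-\frac12$, and the argument of $\psi$ is $-\xi$. Hence $f(x^*)=0$. □

Fix any iteration. We define an *auxiliary run* of it, together with indices $m_k$. Let $m_k=k+1$ for $-1\le k\le N$. For $k>N$, let $m_k=m_{k-1}+1$ if

$$m_{k-1}<J,\qquad\|x^k\|\le4,\qquad u_{m_{k-1}}^Tx^k>\rho/2, \tag{4.3}$$

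and let $m_k=m_{k-1}$ otherwise. At $x^k$ the iteration is given the derivatives of

$$\tfrac12N^{-4p-3}g_{m_k}+c_0S_1(\Lambda\chi,0). \tag{4.4}$$

If the iteration is undefined on such data, let it return $0$. The auxiliary run does not depend on $u_0$, $\nu$ or $\xi$.

Let $G$ be the event that, in the auxiliary run,

$$|u_j^Tx^k|\le N^{-2}\quad\text{whenever }k\le K,\ \|x^k\|\le4,\text{ and either }j=0\text{ or }j>m_{k-1}.$$

**Proposition 4.2.** *The event $G$ has probability at least $\frac78$. On $G$, for every $k\le K$, we have $g_J=g_{m_k}$ near $x^k$. If also $m_k<J$, then $g_J(x^k)\ge1/N$.*

*Proof.* For $j\ge1$, the event $m_{k-1}<j$, and the point $x^k$ on that event, are determined by $u_1,\dots,u_{j-1}$ and the random choices of the iteration. They are therefore independent of $u_j$. The whole run is independent of $u_0$. A vector of norm at most 4 has at most $16N^4$ coordinates exceeding $N^{-2}$ in absolute value. Hence $G$ fails with probability at most

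$$(K+1)(J+1)\,\frac{16N^4}{512N^9}\le\frac18.$$

Now assume $G$. The remaining claims are clear if $m_k=J$ or $\|x^k\|>4$. So let $m=m_k<J$ and $\|x^k\|\le4$. By (4.1),

$$\ell_j(x^k)\le h_{m+1}+16N^{-3/2}\qquad\text{for }j>m.$$

If $m>m_{k-1}$, then $\ell_m(x^k)\ge h_m-16N^{-3/2}$. If $m=m_{k-1}$, then $m>N$ and the last condition of (4.3) fails, so $\ell_m(x^k)\ge h_m/2=2h_{m+1}$. In both cases

$$\ell_m(x^k)\ge h_{m+1}+N^{-1}-16N^{-3/2}.$$

This is at least $1/N$, and it exceeds each later $\ell_j(x^k)$ by more than $2N^{-2}$. □

**Theorem 4.3.** *For each $p\ge2$ there are $c_p>0$ and $N_p$ with the following property. Let $N\ge N_p$ and $n\ge N^{11}$. For every deterministic or randomized iteration of order $p$ on $\mathbb R^n$, there is an $f\in\mathcal F_p$ such that, with probability at least $\frac34$,*

$$f(x^k)-f^*\ge c_p\big(k\sqrt{\log k}\big)^{-(p+1)}\quad\text{for some }k\text{ with }N<k\le N^4.$$

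*Proof.* Fix the $u_j$ and the random choices of the iteration so that $G$ holds. Then only $(\nu,\xi)$ is random. Let $k^*$ be the first index $k\le K$ of the auxiliary run for which

$$\|x^k\|\le4\qquad\text{and}\qquad(u_\nu-u_0)^Tx^k\ge\xi.$$

By Proposition 4.2, the functions (4.2) and (4.4) agree near every earlier iterate. Thus the run on $f$ coincides with the auxiliary run through $x^{k^*}$, or through $x^K$ if $k^*$ does not exist.

Suppose that $k^*$ does not exist. Then $u_\nu^Tx^k<\xi+N^{-2}\le\rho/2$ whenever $k\le K$ and $\|x^k\|\le4$. By (4.3), $m_K\le\nu<J$. Proposition 4.2 gives

$$f(x^K)\ge\tfrac12N^{-4p-4}=\tfrac12K^{-(p+1)},$$

which is sufficient.

Suppose now that $k^*=k$. We claim that $\nu=m_{k-1}$. If $\nu>m_{k-1}$, then $G$ gives $(u_\nu-u_0)^Tx^k\le2N^{-2}<\xi$, a contradiction. If $\nu<m_{k-1}$, the index passed $\nu$ at some step $l<k$. By (4.3) and $G$, we then have $\|x^l\|\le4$ and $(u_\nu-u_0)^Tx^l>\rho/2-N^{-2}>\xi$, contrary to the definition of $k^*$. This proves the claim. Since $\nu>N$, it also shows that $k>N$.

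Put $\delta_k=2^{-12}/(k\sqrt{\log k})$. Unless

$$\nu=m_{k-1}\qquad\text{and}\qquad0\le(u_\nu-u_0)^Tx^k-\xi<\delta_k, \tag{4.5}$$

we have $f(x^k)\ge c_0\psi(\delta_k)=c_0\delta_k^{p+1}$, which is again sufficient.

For a given $k$, condition (4.5) fixes $\nu$ and confines $\xi$ to an interval of length $\delta_k$. The probability that it holds for some $N<k\le K$ is therefore at most

$$\frac{\sum_{N<k\le K}\delta_k}{(M-1)\rho/8}\le\frac{2^{-12}\cdot4\sqrt{\log N}}{\sqrt{\log N}/128}=\frac18.$$

So the conclusion holds with probability at least $(\frac78)^2>\frac34$ over the function and the iteration together. By averaging, it holds with at least that probability for some fixed $f$. □

Theorems 3.4 and 4.3 together give the following result.

**Corollary 4.4.** *Let $p\ge2$. There is an iteration of order $p$ with $f(x^k)-f^*=O\big((k\sqrt{\log k})^{-(p+1)}\big)$, uniformly in $n$ and $f\in\mathcal F_p$. For no iteration can $O$ be replaced by $o$. In particular, no iteration of order two has error $O(k^{-7/2})$ at all its iterates, uniformly in $n$ and $f\in\mathcal F_2$.*

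## 5. Discussion of the direction parameter

We now take $p=2$ and examine two restricted ways of choosing the parameters. Both lower bounds use the functions of one variable

$$f_{s,b}(x)=-sx+\tfrac16\max\{x-b,0\}^3,\qquad0<s\le\tfrac18,\quad0\le b\le\tfrac12.$$

They belong to $\mathcal F_2$, since the minimizer is $b+\sqrt{2s}\le1$.

Call an iteration *predetermined* if there are numbers $\tau_k$, independent of $f$, such that $x^k=-\tau_kg$ whenever $F(x^j)=g$ and $F_x(x^j)=0$ for all $j<k$. This covers (1.2) with parameters fixed in advance and $\lambda_k\ne1$. It still does so when fixed linear combinations of earlier steps and gradients are added.

Part (i) below recovers the rate of Doikov [6]. We include a proof to show that this rate holds at every evaluation point. Part (ii) shows that it cannot be improved.

**Theorem 5.1.** *(i) There is a predetermined iteration, with one linear solve per step, for which $f(x^k)-f^*\le Ck^{-3}$ for all $k\ge1$ and $f\in\mathcal F_2$.*

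*(ii) For every predetermined iteration, already when $n=1$,*

$$\sup_{f\in\mathcal F_2}\big(f(x^k)-f^*\big)\ge\tfrac1{12}k^{-3}\qquad\text{for infinitely many }k.$$

*Proof.* (i) For $i\ge6$, use (2.2) and (2.4) with

$$\theta_i=\frac3i,\qquad A_i=\frac{i(i+1)(i+2)}{672},\qquad a_{i+1}=y_i-[\mu_iI+F_x(y_i)]^{-1}F(y_i).$$

Start from $v_6=0$ and $a_6=-[I+F_x(0)]^{-1}F(0)$. The iterates are $x^k=y_{k+5}$ for $k\ge1$, and $\theta_i^3A_i\le\frac1{16}$.

From $\|F(0)+F_x(0)x^*\|\le\frac12$ we get $\|a_6\|\le\frac32$ and $\|a_6-x^*\|\le\frac32$. Then $\|F(a_6)\|\le\frac32+\frac98$, so $f(a_6)-f^*<4$ and $E_6\le8$.

Suppose that $E_i\le8$, and mark by bars the quantities obtained by solving (2.3) exactly. Proposition 2.1 gives $\|\bar z^+-x^*\|\le4$ and $\|\bar q\|^2\le32$. The usual estimate for a Newton step is $\|a^+-\bar a^+\|\le\|y-\bar a^+\|^2/(2\mu)$. Hence, by (2.5),

$$\|z^+-\bar z^+\|=\frac{1+\theta}{\theta}\|a^+-\bar a^+\|\le\tfrac12\theta^3A\|\bar q\|^2\le1.$$

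Also $\|r\|\le\frac12\|a^+-y\|^2\le\frac12\theta^2\|q\|^2$. The residual term in Proposition 2.1 is thus at most $\frac5{32}\|q\|^2$, and $E_{i+1}\le E_i$.

By induction, $f(a_i)-f^*\le8/A_i$ and $\|y_i-a_i\|\le18/i$. Proposition 2.2, with $b\le1$, completes the proof of (i).

(ii) Let $T_k=\max\{0,\tau_1,\dots,\tau_k\}$. If $k\ge2$ and $T_k\le k^3/4$, take $s=k^{-3}$ and $b=\frac12$. Then $x^k\le\frac14$, and its error is at least $k^{-3}/4$.

We may therefore assume that $T_k>k^3/4$ for all large $k$. Then $\tau_k\ge(1+2/k)T_{k-1}$ for infinitely many $k$, since otherwise $T_k=O(k^2)$. For such a $k$, take $s=1/(2T_{k-1})=O(k^{-3})$ and $b=\frac12$. All earlier iterates are at most $b$, while $d=x^k-b\ge1/k$. For large $k$,

$$f(x^k)-f^*\ge f(x^k)-f(b)=\tfrac16d^3-sd\ge\tfrac1{12}k^{-3}.\qquad\square$$

Call a deterministic iteration a *descent iteration* if $f(x^{k+1})\le f(x^k)$ for all $k$ and all $f\in\mathcal F_2$. The upper bound below is the argument of Nesterov and Polyak [15].

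**Proposition 5.2.** *Some descent iteration of order two has error at most $108k^{-2}$ on $\mathcal F_2$ for all $k\ge1$. For $n=1$, every such iteration has worst-case error at least $k^{-2}/384$ at each step $k\ge1$.*

*Proof.* Apply (3.1) with $\mu=0$, minimizing over the unit ball. Inequality (3.2) then holds for $x$ in the ball, so the errors $e_k=f(x^k)-f^*$ satisfy $e_{k+1}\le(1-t)e_k+4t^3$ for $0\le t\le1$. The choice $t=0$ gives descent. The choice $t=3/(k+3)$ gives $k(k+1)(k+2)e_k\le108k$ by induction.

For the lower bound, run the iteration on $f_{s,1/2}$ with $s=1/(96k^2)$. Suppose that $j<k$ and $0=x^0\le\dots\le x^j\le j/(4k)$. The function $f_{s,x^j}$ supplies the same data at these points, and so produces the same step $d=x^{j+1}-x^j$. Descent on that function forces $0\le d\le\sqrt{6s}=1/(4k)$. Thus $x^k\le\frac14$, and its error is at least $s/4$. □

The optimal dimension-free rates on $\mathcal F_2$ can now be compared.

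| Requirement | Optimal order | Source |
|---|---|---|
| Deterministic descent at every evaluation | $k^{-2}$ | [15], Proposition 5.2 |
| Bound at every iterate, predetermined parameters | $k^{-3}$ | [6], Theorem 5.1 |
| Bound at every iterate, any rule | $k^{-3}(\log k)^{-3/2}$ | Theorems 3.4, 4.3 |
| Bound at the best point only | $k^{-7/2}$ | [1, 5, 10] |

The iteration of Section 3 uses $L$ and $R$, and Theorem 4.3 requires the dimension to grow with $N$. We have not determined the optimal rate for the iterates when these constants are unknown or when the dimension is fixed.
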